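# Mean-field equation for unitary random matrices with arbitrary level confinement: error bounds uniform in the potential and in the matrix size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary-invariant ensembles of $n\times n$ random matrices are considered with no condition on the confinement potential except that the weight has $2n$ finite moments. We prove that, for every $n$, the exact density of levels satisfies Dyson's mean-field relations up to two terms. One is half the logarithm of the ratio of the smoothed density to the actual one. The other has exponential tails, with absolute constants, in the Lorentzian measure used for smoothing, and is small in mean square when the density is nearly flat. The same method bounds the deviation from the sine kernel in terms of the density alone. It also compares the levels with the zeros of the orthogonal polynomial, at the optimal rate, for all Lipschitz statistics. If the normalized density converges in total variation on an interval to an almost everywhere positive limit, the mean-field error tends to zero in measure there. This solves the inverse problem of the unitary maximum entropy models to accuracy $o(1)$, in measure, for every density that is positive almost everywhere on a band and zero outside it. No smoothness and no Szegő condition are required.

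## I. INTRODUCTION

Invariant random-matrix ensembles model spectra in nuclear physics, quantum chaos and mesoscopic transport [1]. When time-reversal symmetry is broken, the eigenvalues of an $n\times n$ Hermitian matrix $H$ have the joint density

$$\text{const}\prod_{i<j}|x_i-x_j|^2\prod_i e^{-2V(x_i)}. \tag{1}$$

Let $\nu$ be the mean counting measure of the levels, and let $\nu'$ be its density. Much of the physical theory rests on Dyson's mean-field relations [2]:

$$V-U=c\ \text{ on the spectrum},\qquad V-U\ge c\ \text{ elsewhere},\qquad U(x)=\int\ln|x-x'|\,\nu(dx'). \tag{2}$$

These relations are used in two directions. In the direct problem $V$ is given and $\nu$ is computed. In the maximum entropy models [3,4] the density is given, and $V$ is an unknown Lagrange multiplier that is read off from Eq. (2). The universal smoothed correlator [5] and the variance of the conductance then follow by varying Eq. (2) [6]. Both $V$ and $U$ are typically of order $n$, while the correlations are of order one. The accuracy of Eq. (2) therefore matters.

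Freilikher, Kanzieper and Yurkevich [7] observed that, for Freud and Erdős potentials, Eq. (2) emerges from the Szegő function in the asymptotics of the orthogonal polynomials. They expressed the wave functions and the two-point kernel through the density of levels. Their work raises the question of how much of this structure depends on the class of potentials.

For a potential $nV_0$, with $V_0$ continuous and confining, potential theory gives the limiting density [8,9]. This amounts to Eq. (2) at leading order. Accuracy of order one comes from strong asymptotics of the polynomials. These are known for smooth exponential weights [10], for analytic potentials [11], for potentials with two Lipschitz derivatives [12], and for continuous equilibrium densities with controlled behavior at the edges [13], with recent extensions in Ref. [14]. All of these results are asymptotic and impose regularity. For the inverse problem with a general density, the closest result we know is the convergence of balanced metrics at leading order [15].

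The aim of this paper is to prove Eq. (2), with an error bound, for *every* ensemble (1) whose weight has $2n$ finite moments. Take a Lorentzian of any center and width, and let $\bar\nu$ be the density smoothed with it. Theorem 1 provides a constant $c$ such that

$$-t\ \le\ V(x)-U(x)-c\ \le\ t+\tfrac12\ln\frac{\bar\nu}{\nu'(x)}$$

outside a set of Lorentzian measure at most $Ce^{-\kappa t}$. Here and below $C$ and $\kappa$ are positive absolute constants. The coefficient $\frac12$ cannot be lowered.

Three further results come from the same estimates.

1. The zeros of the orthogonal polynomial reproduce the mean of every Lipschitz linear statistic, with an error bounded by an absolute multiple of the Lipschitz constant times the standard deviation of $\operatorname{tr}H$. The earlier bounds of this order that we know require polynomial or smoother test functions [16,17].
2. The deviation from the sine kernel is bounded, at finite $n$, by the oscillation of the density. That the diagonal of the kernel controls local universality was discovered by Lubinsky [18] for fixed weights that are locally bounded above and below. See Ref. [19] for the local theory of fixed measures.
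3. When the normalized density converges in total variation to an almost everywhere positive limit, the error in Eq. (2) tends to zero in measure. For a single band, the wave functions of Ref. [7] are valid in mean square even when no Szegő function exists. This applies to the maximum entropy models.

We use several ideas from earlier work. Equations (13) and (14) are real-line forms of identities of Khrushchev [20]. Square roots of densities are used in the spirit of Máté, Nevai and Totik [21]. Bessonov and Denisov [22] control Schur functions by the Poisson oscillation of the weight; here the oscillation of the level density plays that role. Section VI uses the notion of a reflectionless limit [23]. The two main new steps are the oscillation bound of Lemma 1 and the exact factorization of the density in Lemma 2.

Section II contains these lemmas. The mean-field relations are proved in Sec. III. Section IV compares zeros with levels, and Sec. V treats the two-point kernel and Green's function. The limit $n\to\infty$ is taken in Sec. VI and applied to the maximum entropy models in Sec. VII. Section VIII summarizes the results. Lemma 1 is proved in the Appendix.

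## II. ARBITRARY CONFINEMENT POTENTIALS AND THEIR ORTHOGONAL POLYNOMIALS

### A. Exact formulas

Let $d\mu=e^{-2V}dx+d\mu_s$ be a positive measure with finite moments up to order $2n$ and at least $n+1$ points in its support. The value $V=+\infty$ and a singular part $\mu_s$ are allowed, and $d\mu$ replaces $e^{-2V}dx$ in Eq. (1). Ensemble averages are written $\langle\cdot\rangle$.

Let $p_j=k_jx^j+\dots$ be the orthonormal polynomials. Put

$$a=k_{n-1}/k_n,\qquad A=ap_n,\qquad B=p_{n-1}.$$

The standard formulas [1] are

$$K(x,x')=\sum_{j<n}p_j(x)p_j(x')=\frac{A(x)B(x')-B(x)A(x')}{x-x'},\qquad \nu(dx)=K(x,x)\,\mu(dx), \tag{3}$$

$$\operatorname{Var}\operatorname{tr}\varphi(H)=\frac12\iint|\varphi(x)-\varphi(x')|^2K(x,x')^2\,d\mu\,d\mu . \tag{4}$$

In particular $\operatorname{Var}\operatorname{tr}H=a^2$. The absolutely continuous part of $\nu$ has density $\nu'(x)=K(x,x)e^{-2V(x)}$.

For $w$ in the upper half-plane $\mathbb C_+$, let $\mathcal U(w)=\int\ln(w-x)\,\nu(dx)$ and $U=\operatorname{Re}\mathcal U$. The boundary values of $\mathcal U$ are $U(x)+i\pi N(x)$ almost everywhere, where $N(x)=\nu((x,\infty))$. The derivative $G=\mathcal U'$ is the one-point Green's function.

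For a polynomial $L$, write $\hat L(w)=\int L\,d\mu/(w-x)$. Orthogonality gives

$$A\hat A=\int\frac{A^2d\mu}{w-x},\qquad B\hat B=\int\frac{B^2d\mu}{w-x},\qquad B\hat A=A\hat B-1=\int\frac{AB\,d\mu}{w-x}.$$

Hence $\operatorname{Im}(L\hat L)<0$ in $\mathbb C_+$ for every nonzero real combination $L$ of $A$ and $B$. The functions

$$r=A/B,\qquad \tau=\hat A/\hat B$$

are therefore holomorphic in $\mathbb C_+$ and take no real values there. Along the imaginary axis $r\sim w$ and $\tau\sim a^2/w$. Thus $\operatorname{Im}r>0>\operatorname{Im}\tau$. By the Nevanlinna representation, $\operatorname{Im}r\ge\operatorname{Im}w$, and $\tau$ is the Stieltjes transform of a positive measure of mass $a^2$. Since $A\hat B-B\hat A=1$,

$$\int\frac{B^2d\mu}{w-x}=\frac1{r-\tau},\qquad\int\frac{AB\,d\mu}{w-x}=\frac{\tau}{r-\tau},\qquad\int\frac{A^2d\mu}{w-x}=\frac{r\tau}{r-\tau}. \tag{5}$$

Orthogonality also gives $G=\int K(w,x)\,d\mu/(w-x)$. By Eq. (3) this equals $B\hat A'-A\hat B'=A'\hat B-B'\hat A$, so that

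$$G=\frac{B'}B+\frac{r'}{r-\tau}. \tag{6}$$

### B. Bounded mean oscillation

For $z\in\mathbb C_+$ with $y=\operatorname{Im}z$, let

$$P_z(dx)=\frac{y\,dx}{\pi|x-z|^2}$$

be the Lorentzian probability measure. We write $P_z[\cdot]$ for the corresponding average.

Hardy spaces with respect to $P_z$ are defined by mapping $\mathbb C_+$ onto the disk, with $z$ sent to the origin. For a holomorphic function $\Phi$ in this $H^2$, put

$$\|\Phi\|_*^2=\sup_zP_z\big[|\Phi-\Phi(z)|^2\big].$$

This norm is equivalent to the norm of bounded mean oscillation (BMO) of the boundary values. If $0<\operatorname{Im}\Phi<\pi$, then $\|\Phi\|_*\le\pi/\sqrt2$.

We need three classical facts (Ref. [24], Chap. VI). Let $\mathcal G_z(w)=\ln|(w-\bar z)/(w-z)|$, and let $\chi\in H^2(P_z)$. The John–Nirenberg inequality, the Littlewood–Paley identity and the Carleson embedding state that

$$P_z\{|\Phi-\Phi(z)|>t\}\le Ce^{-\kappa t/\|\Phi\|_*}, \tag{7}$$

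$$P_z\big[|\chi-\chi(z)|^2\big]=\frac2\pi\iint|\chi'|^2\mathcal G_z\,d^2w,\qquad\iint|\chi\Phi'|^2\mathcal G_z\,d^2w\le C\|\Phi\|_*^2\,P_z\big[|\chi|^2\big]. \tag{8}$$

For $\chi$ in the usual space $H^2(\mathbb C_+)$, the analogues of Eq. (8) hold with $\operatorname{Im}w$ in place of $\mathcal G_z$ and $\int|\chi|^2dx$ in place of the averages.

**Lemma 1.** *Let $r$ and $\tau$ be any holomorphic functions in $\mathbb C_+$ with $\operatorname{Im}r>0>\operatorname{Im}\tau$, and let $D'=r'/(r-\tau)$. Then $\|D\|_*^2\le8+\pi^2/2$.*

For constant $\tau$ this is the familiar bound for the logarithm of a function with values in a half-plane. In general $D$ is not such a logarithm, and $\operatorname{Im}D$ can be unbounded (see Sec. IV).

### C. Factorization of the density of levels

Define the smoothed density and the roughness of the density by

$$\bar\nu(z)=-\frac1\pi\operatorname{Im}G(z),\qquad\delta(z)=1-P_z\Big[\sqrt{\nu'/\bar\nu(z)}\Big]. \tag{9}$$

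Since $P_z[\nu']\le\bar\nu(z)$, we always have $0\le\delta\le1$. The roughness is small when $\nu$ is close to a multiple of Lebesgue measure on the scale $y$ around $\operatorname{Re}z$. It is unchanged when $\nu$ is multiplied by a constant.

Fix $z$ and put $\tau_0=\tau(z)$. The polynomial

$$Q=\frac{A-\tau_0B}{|\operatorname{Im}\tau_0|^{1/2}}$$

has no zeros in the closed upper half-plane. Define

$$u(x)=\sqrt\pi\,|Q(x)|e^{-V(x)},\qquad v(x)^2=\frac{K(x,x)}{\pi\bar\nu(z)|Q(x)|^2},\qquad S(w)=\int_z^w\Big(\frac{Q'}Q-G\Big), \tag{10}$$

with $v>0$. Then $uv=\sqrt{\nu'/\bar\nu(z)}$.

**Lemma 2.** *For every $\mu$, $n$ and $z$,*

$$P_z[u^2]\le1,\qquad P_z[v^2]=1,\qquad\|S\|_*\le6, \tag{11}$$

$$P_z[(u-1)^2]\le8\delta(z),\qquad P_z[(v-1)^2]\le8\delta(z),\qquad P_z\big[|S|^2\big]\le C\delta(z). \tag{12}$$

*Proof.* Introduce

$$b=\frac{r-\bar\tau_0}{r-\tau_0},\qquad f=\frac{\tau-\tau_0}{\tau-\bar\tau_0},\qquad g=bf .$$

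These functions map $\mathbb C_+$ into the unit disk. We have $f(z)=g(z)=0$, and $|b|=1$ on the real axis. Also

$$1-g=\frac{(\tau_0-\bar\tau_0)(r-\tau)}{(r-\tau_0)(\tau-\bar\tau_0)}.$$

The boundary values of the first formula in Eq. (5) give $\pi B^2e^{-2V}=|\operatorname{Im}\tau|/|r-\tau|^2$ almost everywhere. Substitution yields

$$u^2=\frac{1-|g|^2}{|1-g|^2}=\operatorname{Re}\frac{1+g}{1-g}. \tag{13}$$

The last expression is a positive harmonic function equal to $1$ at $z$. Hence $P_z[u^2]\le1$.

On the real axis $\operatorname{Im}(Q'\bar Q)=B'A-A'B=-K(x,x)$. Therefore $\pi\bar\nu(z)v^2=-\operatorname{Im}(Q'/Q)$. The function

$$\frac{Q'}Q=\frac{B'}B+\frac{r'}{r-\tau_0}$$

is bounded and holomorphic in $\mathbb C_+$. By Eq. (6) it equals $G$ at the point $z$. This proves $P_z[v^2]=1$.

The same two formulas show that $S=\ln(r-\tau_0)-D+\text{const}$. Lemma 1 gives $\|S\|_*\le6$, and Eq. (11) is proved.

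We have $P_z[uv]=1-\delta$ and $P_z[u^2v^2]\le1$. Together with Eq. (11) this gives

$$P_z[(u-v)^2]\le2\delta,\qquad P_z[(uv-1)^2]\le2\delta,\qquad P_z[u^2]\ge(1-\delta)^2 .$$

Since $\sqrt{uv}$ lies between $u$ and $v$, both $|u-1|$ and $|v-1|$ are at most $|u-v|+|uv-1|$. The first two bounds in Eq. (12) follow.

Put $Y=(1-u^2)/(1+u^2)$. Equation (13) can be rewritten as

$$|g|^2=Y+(1-Y)\operatorname{Re}g . \tag{14}$$

Now $P_z[g]=0$ and $|Y\operatorname{Re}g|\le(Y^2+|g|^2)/2$, so $P_z[|g|^2]\le P_z[2Y+Y^2]$. Furthermore,

$$2Y=1-u^2+\frac{(1-u^2)^2}{1+u^2},\qquad Y^2\le\frac{(1-u^2)^2}{1+u^2}\le2(1-u)^2 .$$

Hence $P_z[|f|^2]=P_z[|g|^2]\le34\delta$.

Finally, direct differentiation gives

$$S'=\frac{r'}{r-\tau_0}-\frac{r'}{r-\tau}=\frac{fb'}{1-g}=\frac{g'-bf'}{1-g}.$$

Treating the cases $|f|\le\frac12$ and $|f|>\frac12$ separately, we obtain

$$|S'|\le2|g'|+2|f'|+2|fS'|\quad\text{in }\mathbb C_+ .$$

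Square this inequality, integrate against $\mathcal G_z$, and use Eq. (8) with $\|S\|_*\le6$. The result is $P_z[|S|^2]\le CP_z[|f|^2]\le C\delta$. ∎

## III. DENSITY OF LEVELS AND MEAN-FIELD EQUATION

Define the chemical potential attached to the point $z$ by

$$c(z)=\ln\big(\sqrt\pi\,|Q(z)|\big)-U(z). \tag{15}$$

**Theorem 1.** *For every $\mu$ and $n$ as in Sec. II, and every $z\in\mathbb C_+$, there is a function $h\ge0$ such that for almost all real $x$*

$$-h(x)\ \le\ V(x)-U(x)-c(z)\ \le\ h(x)+\frac12\ln\frac{\bar\nu(z)}{\nu'(x)}, \tag{16}$$

*and*

$$P_z\{h>t\}\le Ce^{-\kappa t}\quad(t>0),\qquad P_z[h^2]\le C\delta(z). \tag{17}$$

*The constants $C$ and $\kappa$ are absolute.*

*Proof.* On the real axis $\operatorname{Re}S=\ln(\sqrt\pi|Q|)-U-c(z)$. By Eq. (10),

$$V-U-c(z)=\operatorname{Re}S-\ln u=\operatorname{Re}S+\ln v+\frac12\ln\frac{\bar\nu(z)}{\nu'}. \tag{18}$$

Thus Eq. (16) holds with $h=|S|+\ln^+u+\ln^+v$. The tail bound follows from Eqs. (7) and (11) and Markov's inequality. The mean-square bound follows from Eq. (12), since $\ln^+u\le|u-1|$ and $\ln^+v\le|v-1|$. ∎

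The left inequality in Eq. (16) is the inequality of Eq. (2). The two sides together give the mean-field equation, with an error of order one, wherever the density is not much smaller than its average. This holds on every scale. The exceptional set is measured by $P_z$, so a set of very small length that traps levels may belong to it.

The following example shows that the form of the theorem cannot be improved. Fix $n$ and take $V(x)=x^2+\phi(kx)$, where $\phi$ is bounded, has period one, and satisfies $\int_0^1e^{-2\phi}=1$. As $k\to\infty$, the moments converge to the Gaussian ones, and so do $K$ and $U$. Now let $z=iy\to0$. In this iterated limit, under $P_z$,

$$V-U=\text{const}+\phi(kx)+o(1),\qquad\frac12\ln\frac{\bar\nu}{\nu'}=\phi(kx)+o(1),\qquad\delta\to1-\int_0^1e^{-\phi}.$$

Let $\phi$ take two values, differing by $\Delta$, on the two halves of the period. As $\Delta\to\infty$, the smaller value stays bounded, and Eq. (16) would fail with any coefficient below $\frac12$. As $\Delta\to0$, we have $\delta\sim\Delta^2/8$, while Eq. (16) forces $h$ to be at least of order $\Delta$ on half of the period. So the second bound in Eq. (17) has the correct order. In particular, large $n$ alone does not make the error small.

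## IV. ZEROS OF ORTHOGONAL POLYNOMIALS AND MEAN NUMBER OF LEVELS

Let $\xi_1,\dots,\xi_n$ be the zeros of $p_n$, and let $Z(x)$ count those to the right of $x$. By Heine's formula, $p_n(w)/k_n=\langle\det(w-H)\rangle$. Hence

$$\Lambda(w)=\sum_j\ln(w-\xi_j)-\mathcal U(w)$$

is the difference between the annealed and the quenched logarithm of the characteristic polynomial. On the real axis $\operatorname{Im}\Lambda=\pi(Z-N)$.

**Theorem 2.** *For every $\mu$ and $n$ as in Sec. II,*

$$\|\Lambda\|_*\le6,\qquad\int_{\mathbb R}|\Lambda(x)|\,dx\le Ca .$$

*In particular, the BMO norm of $Z-N$ is bounded by an absolute constant, and every Lipschitz function $\varphi$ satisfies*

$$\Big|\langle\operatorname{tr}\varphi(H)\rangle-\sum_j\varphi(\xi_j)\Big|\le C\,\|\varphi'\|_\infty\sqrt{\operatorname{Var}\operatorname{tr}H}. \tag{19}$$

*Proof.* By Eq. (6), $\Lambda=\ln r-D+\text{const}$. The first bound follows from Lemma 1.

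Put $m_1=a/r$ and $m_2=\tau/a$. Then

$$\Lambda'=\frac{m_2m_1'}{1-m_1m_2}.$$

Both $m_j$ have negative imaginary part and behave as $a/w$ along the imaginary axis. The bounded functions $\chi_j=m_j/(m_j-i)$ satisfy

$$\frac{|m_j|}{1+|m_j|}\le|\chi_j|,\qquad|\chi_j|^2\le\operatorname{Re}\chi_j .$$

Consequently $\int|\chi_j|^2dx\le\lim_{y\to\infty}\pi y\operatorname{Re}\chi_j(iy)=\pi a$.

Let $X=|\chi_1|+|\chi_2|$. Where both $|m_j|\le\frac12$, we have $|\Lambda'|\le C|\chi_2\chi_1'|$. Elsewhere $X\ge\frac13$. Thus everywhere

$$|\Lambda'|\le CX\Psi,\qquad\Psi=|\chi_1'|+X|\Lambda'| .$$

The half-plane form of Eq. (8) gives $\iint\Psi^2\operatorname{Im}w\,d^2w\le Ca$.

Let $\Gamma_x=\{w:|\operatorname{Re}w-x|<\operatorname{Im}w\}$ and $X^*(x)=\sup_{\Gamma_x}X$. The maximal theorem gives $\|X^*\|_2^2\le Ca$. By the Cauchy–Schwarz inequality,

$$\int dx\Big(\iint_{\Gamma_x}|\Lambda'|^2d^2w\Big)^{1/2}\le C\|X^*\|_2\Big(\iint\Psi^2\operatorname{Im}w\,d^2w\Big)^{1/2}\le Ca .$$

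For a harmonic function that tends to zero as $\operatorname{Im}w\to\infty$, the $L^1$ norm of the nontangential maximal function is at most $C$ times the left side [25]. This applies to $\Lambda$ and proves the second bound. The left side of Eq. (19) equals $|\int\varphi'(N-Z)\,dx|$, which completes the proof. ∎

For measures on $[-1,1]$ we have $a\le1$. The Wasserstein distance between the normalized distributions of zeros and of levels is then at most $C/n$. The choice $\varphi=x^2$ shows that it is at least $a^2/2n$. The rate is thus optimal whenever $a$ stays away from zero.

The BMO bound cannot be replaced by a uniform bound on $Z-N$. Take $r=i+\epsilon w^{i}$ and $\tau=-i+\epsilon w^{-i}$ with $0<\epsilon<e^{-\pi}$. At $w=e^s$,

$$\frac{d}{ds}\operatorname{Im}D=\frac{\epsilon\sin s}{2(1+\epsilon\sin s)}.$$

This has nonzero mean, so $\operatorname{Im}D$ is unbounded. Approximate $r$ and $\tau$ locally uniformly by real rational functions with the same signs of imaginary parts, the first having a pole and the second a zero at infinity. After multiplication by a common positive constant, which does not change $D$, their continued fractions form the two blocks of a finite Jacobi matrix. They therefore arise from a measure $\mu$. A bound $|Z-N|\le M$ valid for all measures would limit the oscillation of $\operatorname{Im}D$ to $\pi(2M+1)$, a contradiction.

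## V. TWO-POINT KERNEL AND TWO-POINT CONNECTED GREEN'S FUNCTION

Put

$$\tilde K(x,x')=K(x,x')e^{-V(x)-V(x')},\qquad G_c(z,\bar z)=\big\langle|\operatorname{tr}(z-H)^{-1}-G(z)|^2\big\rangle .$$

**Theorem 3.** *For every $\mu$ and $n$ as in Sec. II, and every $z\in\mathbb C_+$, there is a function $F$ with $P_z[|F-1|^2]\le C\delta(z)$ such that, for $x<x'$ outside a null set,*

$$\tilde K(x,x')=\frac{\operatorname{Im}\big[F(x)\overline{F(x')}\,e^{i\pi\nu((x,x'])}\big]}{\pi(x'-x)}. \tag{20}$$

*Moreover,*

$$0\le1-4y^2G_c(z,\bar z)\le\Big(6\sqrt{\delta(z)}+\frac1{4\pi y\bar\nu(z)}\Big)^2. \tag{21}$$

*Proof.* Take $F=ue^{i\operatorname{Im}S}$. The bound on $F-1$ follows from Eq. (12). With $\gamma(z)=\operatorname{Im}[\ln Q(z)-\mathcal U(z)]$, Eq. (10) gives

$$\sqrt\pi\,Q(x)e^{-V(x)}=F(x)\,e^{i\pi N(x)+i\gamma(z)}. \tag{22}$$

Since $\operatorname{Im}[Q(x)\overline{Q(x')}]=(x'-x)K(x,x')$, Eq. (20) follows.

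By Eqs. (3)–(5), with $r$ and $\tau$ evaluated at $z$,

$$y^2G_c=\operatorname{Im}\frac1{r-\tau}\,\operatorname{Im}\frac{r\tau}{r-\tau}-\Big(\operatorname{Im}\frac\tau{r-\tau}\Big)^2=\frac{\operatorname{Im}r\,|\operatorname{Im}\tau|}{|r-\tau|^2}.$$

Equivalently,

$$1-4y^2G_c=R(z)^2,\qquad R=\frac{|r-\bar\tau|}{|r-\tau|}. \tag{23}$$

Here $R(z)=|b(z)|$. On the real axis $b=\bar Q/Q$, so $b'=2\pi i\bar\nu(z)v^2b$. Therefore

$$b(z)=P_z[b(1-v^2)]+\frac{b'(z)}{2\pi i\bar\nu(z)}.$$

By Lemma 2 the first term has modulus at most $2\sqrt{8\delta}\le6\sqrt\delta$. The Schwarz lemma gives $|b'(z)|\le1/2y$. This proves Eq. (21). ∎

With $F=1$, Eq. (20) is the local kernel of Ref. [7]. The Cauchy–Schwarz inequality gives, for every separation $0<s\le y$,

$$\frac1y\int_{|x-\operatorname{Re}z|<y}\Big|\pi s\,\tilde K(x,x+s)-\sin\pi\nu\big((x,x+s]\big)\Big|\,dx\le C\sqrt{\delta(z)}. \tag{24}$$

The bound does not depend on the number of levels between the two points.

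## VI. LIMIT OF LARGE MATRICES

Let $\mu=\mu_n$ depend on $n$ in an arbitrary way, subject to the conditions of Sec. II. A subscript $n$ marks the quantities built from $\mu_n$. Assume that, on a bounded open interval $I$,

$$\nu_n/n\to\rho(x)\,dx\ \text{ in total variation},\qquad\rho>0\ \text{ almost everywhere on }I. \tag{25}$$

This is known for a fixed measure on $[-1,1]$ whose weight is positive almost everywhere [16]. It is also known for $V_n=nV_0$, with $V_0$ continuous and $V_0/\ln|x|\to\infty$, if the equilibrium density is positive and continuous near $\bar I$ [26]. In Sec. VII the convergence holds by construction.

### A. Mean-field equation on an interval

**Theorem 4.** *Under condition (25), there are constants $c_n$ such that $V_n-U_n-c_n\to0$ in measure on $I$. No further condition on $\mu_n$ outside $I$ is needed.*

*Proof.* Let $\delta_*(z)=\limsup_n\delta_n(z)$. For $z=s+iy$ with $s\in I$, condition (25) gives $\bar\nu_n(z)\to\infty$ and

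$$\liminf_nP_z\Big[\sqrt{\nu_n'/n}\Big]\ge P_z[1_I\sqrt\rho],\qquad\limsup_n\frac{\bar\nu_n(z)}n\le P_z[1_I\rho]+\frac{y}{\pi\operatorname{dist}(s,\mathbb R\setminus I)^2}.$$

By Fatou's theorem on Poisson integrals, $\delta_*(s+iy)\to0$ as $y\to0$ for almost every $s\in I$.

It suffices to prove the assertion along a subsequence of any given subsequence. Apply one increasing real affine map to both $r_n$ and $\tau_n$, so that $\tau_n(i)=-i$. This does not change $R_n$. By Eqs. (21) and (23),

$$\limsup_nR_n(z)\le6\sqrt{\delta_*(z)},$$

and the right side is less than $1$ at some point. Since $R_n$ is the pseudohyperbolic distance between $r_n$ and $\bar\tau_n$, a subsequence converges locally uniformly to functions $r,\tau$ with $\operatorname{Im}r>0>\operatorname{Im}\tau$. For these limits, $R(s+iy)\to0$ at almost every $s\in I$.

We have $|\operatorname{Re}(r-\tau)|\le R\,|r-\tau|$. The bounded harmonic function $\arg(r-\tau)$ therefore equals $\pi/2$ almost everywhere on $I$. By reflection, $r-\tau$ continues holomorphically across $I$, with values in $i(0,\infty)$ there.

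The quantity $R$ is invariant under real Möbius maps. Applying $t\mapsto-1/t$ and $t\mapsto-1/(t+1)$, we obtain the same conclusion for

$$\frac{r-\tau}{r\tau}\qquad\text{and}\qquad\frac{r-\tau}{(r+1)(\tau+1)}.$$

Hence $r\tau$ and $r+\tau$ continue across $I$ and are real there. Thus $r$ and $\tau$ continue across $I$, and

$$\tau=\bar r,\qquad\operatorname{Im}r>0\qquad\text{on }I. \tag{26}$$

Differentiating Eq. (15) and using Eq. (6), we find

$$2\,\frac{\partial c_n}{\partial z}=-\frac{\tau_n'\,(r_n-\bar\tau_n)}{(r_n-\tau_n)(\tau_n-\bar\tau_n)}.$$

This expression is unaffected by the affine normalization. So $c_n(z)-c_n(i)$ converges locally uniformly to a function $c_\infty(z)$. By Eq. (26), $c_\infty$ is smooth up to $I$ and its gradient vanishes on $I$. It therefore has a constant value $c_*$ on $I$. Put $c_n=c_n(i)+c_*$.

Let $J\subset I$ be a compact interval and $J'\subset I$ a slightly larger one. For small $y$ and any $W\ge0$, Fubini's theorem gives

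$$\int_JW\,dx\le2\int_{J'}ds\int_{|x-s|<y}W(x)\,P_{s+iy}(dx). \tag{27}$$

Take $W=\min(1,|V_n-U_n-c_n|)$. By Eq. (18), for each $z$,

$$W\le|c_n(z)-c_n|+|S|+2|u-1| .$$

Equations (12) and (27) now give

$$\limsup_n\int_JW\,dx\le C\int_{J'}\Big(|c_\infty(s+iy)-c_*|+\sqrt{\delta_*(s+iy)}\Big)ds .$$

The right side tends to zero with $y$. ∎

### B. Wave functions and global correlations for a single band

Let $\psi_j=p_je^{-V_n}$, and let $\omega(dx)=dx/(\pi\sqrt{1-x^2})$ be the arcsine law.

**Theorem 5.** *Assume (25) with $I=(-1,1)$. Assume also that*

$$\int_{|x|>1+\epsilon}x^2\,\nu_n(dx)\to0\qquad\text{for every }\epsilon>0. \tag{28}$$

*Then $a_n\to\frac12$, and Theorem 4 holds with $c_n=\ln(\sqrt\pi\,k_n)$. For $j=0,1$ and $x=\cos\theta$,*

$$\psi_{n-j}(x)=\sqrt{\frac2{\pi\sin\theta}}\,\cos\Big[\pi N_n(x)+\Big(\frac12-j\Big)\theta-\frac\pi4\Big]+o(1)\quad\text{in }L^2(\mathbb R), \tag{29}$$

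*where the main term is taken to be zero outside $I$.*

*If $\varphi$ is a bounded real $C^1$ function with bounded derivative, then $\operatorname{tr}\varphi(H)-\langle\operatorname{tr}\varphi(H)\rangle$ converges in law to a centered Gaussian with variance*

$$\sigma_\varphi^2=\frac14\iint\Big(\frac{\varphi(x)-\varphi(x')}{x-x'}\Big)^2(1-xx')\,\omega(dx)\,\omega(dx'). \tag{30}$$

*Proof.* Write the recurrence as $xp_{n-1}=A+\alpha p_{n-1}+\alpha'p_{n-2}$. By Eq. (28), the sum

$$a^2+\alpha^2+\alpha'^2=\int x^2p_{n-1}^2\,d\mu_n$$

is bounded in $n$. Hence $A^2\le\text{const}\,(1+x^2)K(x,x)$. The three measures in Eq. (5) are therefore tight, and their limit points are supported on $[-1,1]$.

It follows that $r_n(i)-\tau_n(i)$ is bounded. Since $|\tau_n(i)|\le a_n^2$ and $\operatorname{Im}r_n(i)\ge1$, the values $r_n(i)$ stay in a compact subset of $\mathbb C_+$. The proof of Theorem 4 thus applies without the affine normalization.

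Take a subsequence along which $r_n\to r$, $\tau_n\to\tau$ and $a_n\to a$. By Eqs. (5) and (26), both $r-\tau$ and $(r-\tau)/(r\tau)$ have boundary argument $\pi$ on $(-\infty,-1)$, $\pi/2$ on $I$, and $0$ on $(1,\infty)$. Each is therefore a positive multiple of $\sqrt{w^2-1}$. The behavior at infinity gives

$$r-\tau=\sqrt{w^2-1},\qquad r\tau=a^2,\qquad(r+\tau)^2=w^2-1+4a^2 .$$

The function $r+\tau$ is real at $w=0$, so $4a^2\ge1$. Its square has no simple zero in $\mathbb C_+$, so $4a^2\le1$. Hence, along the whole sequence,

$$a_n\to\frac12,\qquad r_n\to\frac1{2\zeta},\qquad\tau_n\to\frac\zeta2,\qquad\zeta=w-\sqrt{w^2-1}. \tag{31}$$

Consider

$$L_n=\ln\frac{A-\tau_nB}{k_{n-1}}-\mathcal U_n ,$$

with the branch that vanishes as $\operatorname{Im}w\to\infty$. By Eq. (6), $L_n'=-\tau_n'/(r_n-\tau_n)$, and so $|L_n'|\le a_n^2/(\operatorname{Im}w)^3$. Integration along vertical lines gives $L_n\to\frac12\ln(1-\zeta^2)$ locally uniformly.

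At $w=\cos\theta$ we have $\zeta=e^{-i\theta}$, and this limit equals $\frac12\ln(2\sin\theta)+i(\pi/4-\theta/2)$. Now

$$c_n(z)=\ln(\sqrt\pi\,k_{n-1})+\operatorname{Re}L_n(z)-\tfrac12\ln|\operatorname{Im}\tau_n(z)| .$$

It follows that $c_n=\ln(2\sqrt\pi\,k_{n-1})+o(1)=\ln(\sqrt\pi\,k_n)+o(1)$.

Next, $\gamma(z)=\operatorname{Im}L_n(z)$ modulo $2\pi$. Solving Eq. (22) for $A$ and $B$ gives

$$\psi_{n-1}=\frac{\operatorname{Im}\big[Fe^{i\pi N_n+i\gamma(z)}\big]}{\sqrt{\pi|\operatorname{Im}\tau_n(z)|}},\qquad\psi_n=\frac{\operatorname{Im}\big[\overline{\tau_n(z)}\,Fe^{i\pi N_n+i\gamma(z)}\big]}{a_n\sqrt{\pi|\operatorname{Im}\tau_n(z)|}} .$$

Let $z=s+iy$ with $s\in J'$ and $|x-s|<y$. Then the squared error in Eq. (29) is at most a constant, depending on $J'$, times $|F-1|^2+y^2+o(1)$. Insert this into Eq. (27), let $n\to\infty$, and then let $y\to0$. This proves Eq. (29) in $L^2(J)$.

By Eqs. (5) and (31), the following limits hold weakly:

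$$B^2\mu_n\to\omega,\qquad AB\,\mu_n\to\tfrac12x\,\omega,\qquad A^2\mu_n\to\tfrac14\omega . \tag{32}$$

So the contribution from outside $J$ is small when $J$ is close to $I$, and Eq. (29) follows.

Equations (3), (4) and (32) give $\operatorname{Var}\operatorname{tr}\varphi(H)\to\sigma_\varphi^2$. To obtain the Gaussian law we tilt the weight, as in Ref. [9]. Let $\mu_n^t=e^{t\varphi}\mu_n$ with $|t|\le t_0$.

The extremal property of $K(x,x)$ gives $\nu_n^t\le e^{2t_0\|\varphi\|_\infty}\nu_n$. Thus Eq. (28) holds uniformly in $t$, and the tilted variances of $\operatorname{tr}\varphi(H)$ are uniformly bounded.

For a Borel set $E$, the derivative $\partial_t\nu_n^t(E)$ is the covariance of $\operatorname{tr}\varphi(H)$ with the number of levels in $E$. That number has variance at most $n$, so the derivative is $O(\sqrt n)$ uniformly in $E$. Hence condition (25) holds for each $t$.

The second derivative of $\ln\langle e^{t\operatorname{tr}\varphi(H)}\rangle$ is the tilted variance. It therefore converges boundedly to $\sigma_\varphi^2$. Integrating twice completes the proof. ∎

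Equation (29) is the wave function of Ref. [7], with the exact density in the phase. Equation (30) is the integrated form of the universal smoothed correlator [5,6]. For measures on a fixed compact interval, the Gaussian limit can also be deduced from Eq. (31) and the theorem of Breuer and Duits [27].

The theorem also explains the appearance of the Szegő function in Ref. [7]. Suppose in addition that the $\mu_n$ are supported on $[-1,1]$ and that

$$\int\ln(\nu_n'/n)\,d\omega\to\int\ln\rho\,d\omega>-\infty .$$

The functions $h$ of Theorem 1 at $z=i$, and the functions $\ln^+(\nu_n'/n)$, have uniformly exponential tails on $I$. They are therefore uniformly integrable with respect to $\omega$. By Scheffé's lemma, so are the functions $\ln^-(\nu_n'/n)$. Equation (16) then upgrades Theorem 4 to convergence in $L^1(\omega)$. Since $\int U_n\,d\omega=-n\ln2$, we obtain Szegő's formula for these varying weights:

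$$k_n=(1+o(1))\,\pi^{-1/2}\,2^n\exp\int V_n\,d\omega .$$

A condition of Szegő type is needed only to integrate the mean-field equation. The equation itself and Eq. (29) hold without it, for example for every fixed weight that is positive almost everywhere on $[-1,1]$.

## VII. MAXIMUM ENTROPY MODELS

Let $\rho$ be any probability density on the real axis with a finite second moment. It may vanish on $x<0$ or on any other set. A maximum entropy model is an ensemble (1) whose density of levels is exactly $n\rho$. When $\rho\ln\rho$ is integrable, Gibbs' inequality shows that such an ensemble has the largest entropy among all distributions of Hermitian matrices with this density of levels [3].

### A. Existence of the confinement potential

The existence problem is equivalent to Tyler's equation for a scatter matrix [28]. We include the short argument.

Let $\mathbf v(x)=(1,x,\dots,x^{n-1})^T$ and $\mathbf e=\mathbf v/|\mathbf v|$. Minimize

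$$\int\ln(\mathbf e^TM\mathbf e)\,\rho\,dx$$

over positive definite matrices $M$ with $\det M=1$.

For a unit vector $\mathbf q$, the function $\mathbf q\cdot\mathbf e(x)$ has finitely many zeros. By compactness there is an $\eta\in(0,1)$ such that the set $\{|\mathbf q\cdot\mathbf e|\le\eta\}$ has $\rho$-measure at most $1/2n$ for all $\mathbf q$. If $\lambda$ is the largest eigenvalue of $M$, the smallest is at least $\lambda^{1-n}$. The functional is therefore at least $\frac12\ln\lambda+2\ln\eta$, and a minimizer exists. It satisfies

$$n\int\frac{\mathbf v\mathbf v^T}{\mathbf v^TM\mathbf v}\,\rho\,dx=M^{-1}.$$

The weight $e^{-2V_n}=n\rho/(\mathbf v^TM\mathbf v)$ has $2n$ finite moments, and its moment matrix is $M^{-1}$. Hence $K(x,x)=\mathbf v^TM\mathbf v$ and $\nu_n'=n\rho$.

### B. Potential and correlations

**Theorem 6.** *Let $\rho$ be a probability density with a finite second moment, and let $V_n$ be potentials with $\nu_n=n\rho\,dx$. Put*

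$$\varepsilon_n(x)=V_n(x)-n\int\ln|x-x'|\,\rho(x')\,dx' .$$

1. *After subtraction of constants, the sequence $\varepsilon_n$ is bounded in probability with respect to $\rho\,dx$.*
2. *On every bounded open interval where $\rho>0$ almost everywhere, $\varepsilon_n-c_n\to0$ in measure for suitable constants $c_n$. The convergence is locally uniform if $\rho$ is positive and Hölder continuous on the interval.*
3. *At every Lebesgue point $x_0$ with $\rho(x_0)>0$, the left side of Eq. (24), with $z=x_0+iy$, tends to zero as $y\to0$, uniformly in $n$ and in $0<s\le y$.*
4. *If $\rho$ is positive almost everywhere on $[-1,1]$ and vanishes outside, all conclusions of Theorem 5 hold with $N_n(x)=n\int_x^1\rho$.*

*Proof.* The quantities $\delta(z)$ and $\bar\nu(z)/\nu'(x)$ do not depend on $n$. Assertion 1 follows from Theorem 1 at $z=i$, because $\rho\,dx$ is absolutely continuous with respect to $P_i$.

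Assertion 3 follows from Eq. (24), since $\delta(x_0+iy)\to0$. Assertion 4 and the first part of assertion 2 follow from Theorems 5 and 4.

Suppose now that $\rho$ is positive and Hölder continuous with exponent $\alpha$. We may take $\alpha<\frac12$. Locally uniformly in $s$,

$$\delta(s+iy)\le\frac{P_{s+iy}\big[(\sqrt\rho-\sqrt{\rho(s)})^2\big]}{P_{s+iy}[\rho]}=O(y^{2\alpha}).$$

Also $\ln(\bar\nu/\nu')=O(y^\alpha)$ on $|x-s|<y$. By Theorem 1, the mean oscillation of $\varepsilon_n$ on that interval is $O(y^\alpha)$, uniformly in $n$. Such a bound implies a uniform local Hölder bound of exponent $\alpha$ [29]. For an equicontinuous sequence, convergence in measure is locally uniform. ∎

In transport problems the levels obey $x\ge0$. The substitution $t=1/(1+x)$ gives transmission eigenvalues in $[0,1]$ and preserves the form (1). Apply assertion 4, rescaled to $[0,1]$. For any fixed density of transmission eigenvalues that is positive almost everywhere, the centered conductance $\sum_it_i-\langle\sum_it_i\rangle$ is asymptotically Gaussian with variance $1/16$. This is the value that Beenakker [6] obtained by functional differentiation of Eq. (2).

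## VIII. CONCLUSION

In the unitary class, Dyson's mean-field relations hold at every matrix size and for every weight with $2n$ finite moments, in the form of Eqs. (16) and (17). The error is controlled by the density of levels alone, with absolute constants. The same roughness $\delta(z)$ controls the two-point kernel and, together with the number of levels in the window, the connected Green's function.

When the density satisfies condition (25), the mean-field error tends to zero in measure. For a single band, the wave functions and global correlations found in Ref. [7] for Freud and Erdős potentials then follow. In the maximum entropy models the density is prescribed, so these conclusions need only its positivity almost everywhere on the band.

The estimates hold in measure or in mean square, apart from the Hölder case of Theorem 6. In the direct problem, condition (25) is an assumption that must be verified for the given potential. The proofs use the Christoffel–Darboux formula, and we make no claim for orthogonal or symplectic ensembles.

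## APPENDIX: PROOF OF LEMMA 1

We construct a bounded function whose Laplacian dominates $|D'|^2$. Put

$$T=\frac{2\sqrt{\operatorname{Im}r\,|\operatorname{Im}\tau|}}{|r-\tau|}\in(0,1],\qquad s_1=\frac{|r'|}{\operatorname{Im}r},\qquad s_2=\frac{|\tau'|}{|\operatorname{Im}\tau|}.$$

For a matrix ensemble, Eq. (23) shows that $T=2y\sqrt{G_c}$ is the normalized two-point Green's function.

The functions $\operatorname{Im}r$, $\operatorname{Im}\tau$ and $\ln|r-\tau|$ are harmonic. Hence

$$\Delta\ln T=-\tfrac12(s_1^2+s_2^2). \tag{A1}$$

Differentiation gives

$$2\,\frac{\partial\ln T}{\partial w}=\frac{r'}{r-\bar r}\,\frac{\bar r-\tau}{r-\tau}+\frac{\tau'}{\tau-\bar\tau}\,\frac{r-\bar\tau}{r-\tau}.$$

Since $|r-\bar\tau|\le|r-\tau|$,

$$|\nabla\ln T|^2\le\tfrac14(s_1+s_2)^2\le\tfrac12(s_1^2+s_2^2). \tag{A2}$$

Equations (A1) and (A2) yield

$$\Delta\sqrt T=\sqrt T\,\Big(\tfrac12\Delta\ln T+\tfrac14|\nabla\ln T|^2\Big)\le-\tfrac18\sqrt T\,(s_1^2+s_2^2). \tag{A3}$$

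Let $\ell=\ln(r-\tau)$, with $0<\operatorname{Im}\ell<\pi$. Then $D'-\ell'=\tau'/(r-\tau)$, and so

$$|D'|\,|D'-\ell'|=\tfrac14T^2s_1s_2 .$$

From $|D'|^2\le|D'||\ell'|+|D'||D'-\ell'|$ and $T\le1$ we obtain

$$|D'|^2\le|\ell'|^2+\tfrac12T^2s_1s_2\le|\ell'|^2+\tfrac14\sqrt T\,(s_1^2+s_2^2).$$

By Eq. (A3), the right side is at most $\Delta\Theta$, where

$$\Theta=\tfrac12\Big(\operatorname{Im}\ell-\frac\pi2\Big)^2+2\big(1-\sqrt T\big),\qquad0\le\Theta\le\frac{\pi^2}8+2 .$$

Fix $z$. Since $\Delta|D-D(z)|^2=4|D'|^2$, the function $|D-D(z)|^2-4\Theta$ is superharmonic. It is nonpositive at $z$. Map $\mathbb C_+$ onto the disk with $z$ sent to the origin. The mean of $|D-D(z)|^2$ over every concentric circle is then at most $4\sup\Theta\le8+\pi^2/2$. Thus $D\in H^2(P_z)$, and the stated bound follows. ∎
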